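# A Sharp Approximation Threshold for Robust Pricing with Expected-Sale Limits under Separable GEV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case profit maximization when the parameters of a generalized extreme value (GEV) choice model are uncertain and expected sales must respect capacity limits in every scenario. As in Mai and Jaillet (2019), the choice model and the uncertainty set separate over partitions of the products, and each partition receives one markup. For the multinomial logit model with product-wise uncertainty, this allows all prices.

Suppose that each price sensitivity is known up to a fixed factor $\kappa>1$, that each partition enters at most $\Delta$ limits, and that the limits keep the no-purchase probability at least $\eta$. Unless P = NP, the best fraction of the optimum that can be guaranteed in polynomial time is
$$(1\pm o(1))\,C_\kappa\,(\eta/\ln\Delta)^{\kappa-1}\qquad(\Delta\to\infty),$$
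with an explicit constant $C_\kappa$. The algorithm needs only to evaluate the extreme attractions of each partition, and the hardness holds already for the multinomial logit model. When violations are penalized instead of forbidden, the same hardness holds. Our algorithm then matches it up to a factor $\eta$, measured against prices that keep the no-purchase probability at least $\eta$. We also show that an earlier convex reformulation of the penalty problem is incorrect.

## 1. Introduction

A firm that sells from limited capacity can be hurt by demand errors in both directions. Weak demand lowers its profit, and strong demand pushes sales past capacity. For GEV models with partition-wise homogeneous price sensitivities, capacity and uncertainty are each understood separately. With known parameters, pricing under expected-sale limits is a convex program (Zhang et al. 2018). With uncertain parameters and no limits, the worst-case problem is tractable under separability assumptions (Mai and Jaillet 2019).

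Mai and Jaillet also asked how to handle the two together. They set hard limits aside, because fixed prices need not satisfy them for all parameter values. They proposed penalizing excess sales instead, and stated that the penalty problem reduces to a convex program in which demand is always at its lowest.

That reduction fails, even for one product (Example 1). On the other hand, hard limits of capacity type can always be met by sufficiently high prices, so they do define a meaningful problem. This paper determines how well the two problems can be solved.

**Our contributions:** We work in the setting of Mai and Jaillet's penalty model, with nonnegative capacity coefficients. The generating function and the uncertainty set are partition-wise separable, and each partition receives one markup. Three quantities govern the answer:

- $\kappa$ bounds the ratio between the largest and smallest possible sensitivity of any one partition;
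- $\Delta$ bounds the number of limits in which a partition appears;
- $\eta$ is a lower bound on the no-purchase probability at the prices we compete against.

For $\kappa>1$, let $\xi$ be the positive solution of $\xi=\kappa(1-e^{-\xi})$, and put
$$C_\kappa=e^{-\xi}\left(\frac{(\kappa-1)\,\xi}{\kappa}\right)^{\kappa-1}. \tag{1}$$
For example, $C_2\approx0.162$.

For hard limits, Theorem 1 gives a deterministic polynomial-time algorithm with guarantee $(1-o(1))C_\kappa(\eta/\ln\Delta)^{\kappa-1}$, provided the extreme attractions can be evaluated. The guarantee does not depend on the number of products or on the total number of limits. Theorem 2 shows that improving it by any fixed factor is NP-hard for large $\Delta$, even under the multinomial logit (MNL) model. For penalties, the two bounds differ asymptotically by a factor $\eta$.

Very little uncertainty is needed for this hardness. It appears for every $\kappa>1$, and its dependence on $\Delta$ persists when the only unknown is one sensitivity shared by all products (Corollary 1). When $\kappa=1$, by contrast, the problem with hard limits reduces to bisection and convex feasibility, however uncertain the intercepts are (Proposition 1).

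| Setting | Known parameters | Separable uncertainty |
|---|---|---|
| No limits | Bisection | Convex optimization (Mai and Jaillet 2019) |
| Hard limits, $\kappa=1$ | Convex optimization | **Bisection and convex feasibility** |
| Hard limits, $\kappa>1$ | — | **Threshold $(1\pm o(1))C_\kappa(\eta/\ln\Delta)^{\kappa-1}$** |
| Penalties, $\kappa>1$ | — | **The same threshold up to a factor $\eta$** |

*Table 1. Results of this paper are in bold.*

The difficulty has a simple source. Raising a price until the highest possible demand shrinks by a factor $\theta$ may shrink the lowest possible demand by $\theta^\kappa$. Capacity is consumed by the former, while guaranteed profit comes from the latter. Uncertain sensitivities therefore create increasing returns to capacity, and the firm must decide where to concentrate it.

**Literature review:** Convex formulations in purchase probabilities are given by Keller et al. (2014) for attraction models and by Zhang et al. (2018) for GEV models. Shao et al. (2025) and Pham and Mai (2026a,b) study constrained pricing under logit, mixed logit and nested logit models with known parameters. Robust pricing with inventories under other demand models appears in Adida and Perakis (2006) and Thiele (2009). Guan and Mišić (2023) study randomized robust prices, and Shao (2026) studies discrete prices under a robust margin constraint. The closest work is Mai and Jaillet (2019), whose model we adopt. Their results without sale limits are not affected by our counterexample. We know of no earlier approximation guarantee or hardness bound for the two problems treated here.

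Our algorithm uses sampling with alterations for column-sparse packing (Bansal et al. 2012) and the method of conditional expectations (Raghavan 1988). El Housni et al. (2024) earlier combined a linear relaxation with scaled randomized rounding to obtain polylogarithmic guarantees for bilinear maximization over packing polytopes. Our treatment of penalties uses the decomposition of stop-loss payments for comonotone risks (Dhaene et al. 2002).

Hardness of norm maximization over general polytopes is due to Brieden (2002). Our reduction hashes labels to create congestion, an idea used by Chuzhoy et al. (2007) and related to the partition systems of Feige (1998). The new steps are a way to merge several prices into one with vanishing loss, and a tail bound that is uniform over all fractional solutions. Together they identify the leading constant.

**Paper outline:** Section 2 presents the model, the counterexample and the case $\kappa=1$. Section 3 gives the algorithm, Section 4 gives the hardness bound, and Section 5 concludes. Appendix A proves three lemmas.

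**Notation:** We write $[N]=\{1,\dots,N\}$ and $s^+=\max\{s,0\}$. For a nonnegative vector $g$, let $|g|=\sum_n g_n$. Vector inequalities hold componentwise, and $\infty\cdot0=0$.

## 2. Background: Pricing with Expected-Sale Limits under GEV Models

Product $i$ has cost $c_i$, price $x_i$ and mean utility $a_i-b_ix_i$. Put $Y_i=e^{a_i-b_ix_i}$. A GEV model is specified by a generating function $G$, which is positive on positive vectors and homogeneous of degree one. Product $i$ is bought with probability $Y_i\,\partial_iG(Y)/(1+G(Y))$.

The products are divided into partitions $\mathcal V_1,\dots,\mathcal V_N$. We make three assumptions.

1. The generating function is $G(Y)=\sum_nG^n(Y^n)$, and the products of $\mathcal V_n$ share one sensitivity. The parameters lie in $\mathcal A=\prod_n\mathcal A^n$, where each $\mathcal A^n$ is convex and compact. On $\mathcal A^n$ the sensitivity lies in $[\beta_n,\kappa\beta_n]$, with $\beta_n>0$.
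2. Prices have the form $x_i=c_i+z_n$ for $i\in\mathcal V_n$, with $z_n\in\mathbb R\cup\{\infty\}$. An infinite markup withdraws the partition.
3. The vector $p$ of partition purchase probabilities is subject to limits $d^t\cdot p\le r_t$, $t\in[T]$, with $d^t\ge0$ and $r_t>0$. Each set $\mathcal T_n=\{t:d^t_n>0\}$ has at most $\Delta$ elements.

Call $g_n=G^n(Y^n)$ the *attraction* of partition $n$. Euler's identity gives $p=g/(1+|g|)$. As the parameters range over $\mathcal A$, the vector $g$ ranges over a box $\prod_n[\ell_n(z_n),u_n(z_n)]$, where $\ell_n(\infty)=u_n(\infty)=0$.

**Remark 1 (Extreme attractions).** By homogeneity, raising a markup by $s\ge0$ multiplies the attraction by $e^{-bs}$, where $b$ is the sensitivity of the partition. Hence $\ell_n$ and $u_n$ are continuous and decreasing, and
$$e^{-\kappa\beta_ns}\le\frac{\ell_n(z+s)}{\ell_n(z)}\le e^{-\beta_ns},\qquad e^{-\kappa\beta_ns}\le\frac{u_n(z+s)}{u_n(z)}\le e^{-\beta_ns}. \tag{2}$$

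The worst-case objective is
$$f(z)=\min_{\ell(z)\le g\le u(z)}\Big\{z\cdot p-\sum_t\lambda_t(d^t\cdot p-r_t)^+\Big\},\qquad p=\frac g{1+|g|}. \tag{3}$$
We maximize $f$ in two cases.

- **(RC)** All $\lambda_t=\infty$, so the limits must hold in every scenario.
- **(RP)** All $\lambda_t$ are finite and nonnegative. This is the penalty problem of Mai and Jaillet.

For $\eta\in(0,1)$, define
$$\mathrm{OPT}=\sup_zf(z),\qquad \mathrm{OPT}_\eta=\sup\{f(z):1+|u(z)|\le1/\eta\}.$$
Thus $\mathrm{OPT}_\eta$ is the best value among markups that keep the no-purchase probability at least $\eta$ in every scenario. In (RC), it equals $\mathrm{OPT}$ whenever the limits imply $|p|\le1-\eta$.

For statements about running time, the data are rational and $|\ln\ell_n(0)|$ and $|\ln u_n(0)|$ are polynomially bounded. We also assume that $\ell_n$ and $u_n$ can be evaluated in polynomial time. Under the MNL model, for example, this amounts to optimizing a linear function over a planar set.

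Theorem 5 of Mai and Jaillet (2019, Appendix B) states that (RP) is solved by fixing $g=\ell(z)$ in (3) and then maximizing over $z$. But penalties can make high demand the worst scenario.

**Example 1.** Take one MNL product with $c=0$, $b=1$ and $a\in[2,2+\ln3]$. The limit is $p\le1/2$, and $\lambda=8$. Under the lowest demand, the unique optimal markup is $z=2$, with $p=1/2$ and profit $1$. At $a=2+\ln3$, this markup gives $p=3/4$ and objective $3/2-2=-1/2$. The markup $2+\ln3$ never incurs a penalty and guarantees $(2+\ln3)/4>0.77$.

Uncertain intercepts alone do not make hard limits difficult.

**Proposition 1 (Known sensitivities).** *If $\kappa=1$, every superlevel set of $f$ in (RC) is convex in the variables $y_n=e^{-\beta_nz_n}\ge0$.*

*Proof.* The extreme values of $g_n$ are $wy_n$ with $w\in E_n=\{\ell_n(0),u_n(0)\}$. After clearing denominators, $f(z)\ge R$ is equivalent to
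$$\sum_ny_n\max_{w\in E_n}w(d^t_n-r_t)\le r_t\quad(t\in[T]),\qquad \sum_n\min_{w\in E_n}w\Big(-\frac{y_n\ln y_n}{\beta_n}-Ry_n\Big)\ge R.$$
The first constraints are linear. The left side of the last is concave. ∎

From now on $\kappa>1$ is fixed.

## 3. Robust Pricing under Uncertain Price Sensitivities

**Theorem 1 (Approximation algorithm).** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. There is $\Delta_0$ with the following property. Given $\eta\in(0,1)$, $\Delta\ge\Delta_0$ and an instance as in Section 2, a deterministic polynomial-time algorithm returns markups $z$ with*
$$f(z)\ge(1-\varepsilon)\,C_\kappa\Big(\frac{\eta}{\ln\Delta}\Big)^{\kappa-1}\mathrm{OPT}_\eta\quad\text{in (RC)},$$
$$f(z)\ge(1-\varepsilon)\,\eta\,C_\kappa\Big(\frac{\eta}{\ln\Delta}\Big)^{\kappa-1}\mathrm{OPT}_\eta\quad\text{in (RP)}.$$

Since $\Delta$ is only an upper bound, sparser instances receive the guarantee for $\Delta_0$.

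The algorithm divides each capacity among the partitions and then prices each partition separately. Section 3.1 bounds the loss from this decomposition. Section 3.2 computes the division.

### 3.1. Decomposition into Capacity Allowances

Fix a profit target $R>0$ and put $\hat d^t_n=(d^t_n-r_t)^+$. An *allowance* for partition $n$ is a vector $\rho\in\mathbb R^T_+$. Define
$$\psi_n(g,\rho)=\sum_t\lambda_t(\hat d^t_ng-\rho_t)^+,$$
$$v_n(z,\rho)=\min_{\ell_n(z)\le g\le u_n(z)}\{(z-R)g-\psi_n(g,\rho)\},\qquad V_n(\rho)=\sup_zv_n(z,\rho).$$
Since $v_n(\infty,\rho)=0$, we have $0\le V_n(\rho)<\infty$. Both $v_n$ and $V_n$ are nondecreasing in $\rho$, and they depend only on its coordinates in $\mathcal T_n$.

The first lemma bounds the loss from shrinking an allowance. It also shows that $B$ allowances, each shrunk by $1/B$, can be served by a single markup with almost no further loss.

**Lemma 1 (Scaling and merging).**

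*(i) If $v_n(z,\rho)>0$ and $0<\theta\le1$, then*
$$v_n\big(z+\beta_n^{-1}\ln(1/\theta),\,\theta\rho\big)\ge\theta^\kappa v_n(z,\rho).$$
*In particular, $V_n(\theta\rho)\ge\theta^\kappa V_n(\rho)$.*

*(ii) For any allowances $\rho^1,\dots,\rho^B$,*
$$V_n\Big(\frac1B\sum_k\rho^k\Big)\ge\frac1{B^\kappa+2B}\sum_kV_n(\rho^k).$$

The second lemma connects allowances to the robust objective. Put $\eta'=\eta^{\kappa-1}$ in (RC) and $\eta'=\eta^\kappa$ in (RP).

**Lemma 2 (Decomposition).**

*(i) If $\sum_n\rho_n\le r$ and $\sum_nv_n(z_n,\rho_n)\ge R$, then $f(z)\ge R$.*

*(ii) If $f(z)\ge R$ and $1+|u(z)|\le1/\eta$, there are allowances with $\sum_n\rho_n\le r$ and*
$$\sum_nV_n(\rho_n)\ge\eta'\,(f(z)-R).$$

The proofs are in Appendices A.1 and A.2.

### 3.2. Computing the Allowances

For $\Delta\ge3$, put
$$B=\left\lceil\frac{\kappa\,(\xi+\ln\Delta+\ln\ln\Delta)}{(\kappa-1)\,\xi}\right\rceil,\qquad \gamma=\Big(1-\frac1{\ln\Delta}\Big)\frac{e^{-\xi}B}{B^\kappa+2B}.$$
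Then $0<\gamma<1$, and by (1),
$$\gamma=(1+o(1))\,C_\kappa(\ln\Delta)^{1-\kappa}. \tag{4}$$

**Lemma 3 (Rounding).** *Suppose each partition $n$ has a finite list of weights $y_{nj}\ge0$, allowances $\rho_{nj}\le r$ supported on $\mathcal T_n$, and values $0\le v_{nj}\le V_n(\rho_{nj})$. Suppose also that*
$$\sum_jy_{nj}\le1\quad(n\in[N]),\qquad\sum_{n,j}y_{nj}\rho_{nj}\le r.$$
*Then one can compute in polynomial time allowances with $\sum_n\rho_n\le r$ and $\sum_nV_n(\rho_n)\ge\gamma\sum_{n,j}y_{nj}v_{nj}$.*

*Proof.* Make $B$ draws for each partition, all independent. A draw for partition $n$ selects entry $j$ with probability $e^{-\xi}y_{nj}$. With the remaining probability it selects allowance $0$ and value $0$. Let $Z_{nk}$ be the value of draw $(n,k)$. Let $S_t$ be the sum of the $t$-th coordinates of all drawn allowances, divided by $r_t$.

The variable $S_t$ is a sum of independent terms in $[0,1]$, and $\mathbb ES_t\le Be^{-\xi}$. Since $e^{\xi s}\le1+(e^\xi-1)s$ on $[0,1]$,
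$$\mathbb Ee^{\xi S_t}\le\exp\big(B(1-e^{-\xi})\big)=e^{B\xi/\kappa}.$$
Conditionally on any one draw, the same bound holds with an extra factor $e^\xi$. Define
$$\Psi=\sum_{n,k}Z_{nk}\Big(1-\sum_{t\in\mathcal T_n}e^{\xi(S_t-B)}\Big).$$
The choice of $B$ gives $\Delta e^{\xi+B\xi/\kappa-B\xi}\le1/\ln\Delta$. Therefore
$$\mathbb E\Psi\ge\Big(1-\frac1{\ln\Delta}\Big)e^{-\xi}B\sum_{n,j}y_{nj}v_{nj}.$$

The function $\Psi$ is a sum of polynomially many products of functions of single draws. We can thus compute its conditional expectations and fix the draws one at a time so that $\Psi\ge\mathbb E\Psi$.

Discard partition $n$, setting $\rho_n=0$, if $S_t>B$ for some $t\in\mathcal T_n$. Give every other partition the average of its $B$ drawn allowances. Then $\sum_n\rho_n\le r$. Discarded partitions contribute nonpositive terms to $\Psi$, so the remaining draws have total value at least $\Psi$. Lemma 1(ii) completes the proof. ∎

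*Proof of Theorem 1.* Fix a small $\delta>0$. We first describe a procedure for a given target $R$.

*Grid.* Let $\mathcal Z_n=\{R+j\delta/\beta_n:1\le j\le J_n\}$. Choose $J_n$ so that $(z-R)\ell_n(z)\le\delta R/N$ beyond the last grid point. By (2), we can take
$$J_n=O\Big(\delta^{-1}\ln\Big(2+\frac{N\ell_n(0)}{\beta_n\delta R}\Big)\Big).$$
A markup of positive value exceeds $R$. Round it up to the grid using Lemma 1(i), or replace it by $\infty$ if it lies beyond the grid. This shows that, for every $\rho$,
$$\max_{z\in\mathcal Z_n\cup\{\infty\}}v_n(z,\rho)\ge e^{-\kappa\delta}V_n(\rho)-\delta R/N. \tag{5}$$

*Linear program.* For $z\in\mathcal Z_n$, introduce a scalar $y_{nz}\ge0$ and a vector $w_{nz}\ge0$ supported on $\mathcal T_n$. Solve
$$\begin{aligned}\max\quad&\sum_n\sum_{z\in\mathcal Z_n}\ \min_{g\in\{\ell_n(z),u_n(z)\}}\big\{(z-R)g\,y_{nz}-\psi_n(g\,y_{nz},w_{nz})\big\}\\ \text{s.t.}\quad&\sum_zy_{nz}\le1,\qquad w_{nz}\le y_{nz}\,r,\qquad\sum_{n,z}w_{nz}\le r.\end{aligned} \tag{6}$$
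The objective is concave and piecewise linear, so (6) is a linear program. In (RC), the terms $\psi_n$ become linear constraints. When $y_{nz}>0$, the summand equals $y_{nz}v_n(z,w_{nz}/y_{nz})$, because a concave function on an interval is minimized at an endpoint.

*Rounding.* Delete the summands that are not positive, and apply Lemma 3 to the allowances $w_{nz}/y_{nz}$. For each resulting $\rho_n$, choose the best markup $z_n\in\mathcal Z_n\cup\{\infty\}$. Declare success if $\sum_nv_n(z_n,\rho_n)\ge R$. In that case $f(z)\ge R$, by Lemma 2(i).

*Analysis.* Let $F\ge R$ be the value of any markup vector admitted in the definition of $\mathrm{OPT}_\eta$. By Lemma 2(ii) and (5), program (6) has value at least $e^{-\kappa\delta}\eta'(F-R)-\delta R$. Lemma 3 and a second use of (5) give
$$\sum_nv_n(z_n,\rho_n)\ge e^{-2\kappa\delta}\gamma\eta'(F-R)-2\delta R.$$
Hence the procedure succeeds whenever
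$$R<\frac{e^{-2\kappa\delta}\gamma\eta'}{1+2\delta+\gamma}\,\mathrm{OPT}_\eta. \tag{7}$$

*Search over targets.* By (2), $\mathrm{OPT}_\eta\le\sum_nu_n(0)/\beta_n$. For a lower bound, offer only partition 1, at the least markup $z\ge1/\beta_1$ satisfying
$$u_1(0)e^{-\beta_1z}\le\min\Big\{1-\eta,\ \min_{t\in\mathcal T_1}r_t/d^t_1\Big\}.$$
This markup is admissible and violates no limit. By (2), its value is at least $2^{-\mathrm{poly}}$.

It therefore suffices to try polynomially many powers of $1+\delta$ as targets, and to return the solution for the largest successful one. For small $\delta$ and large $\Delta_0$, (4) and (7) give the stated guarantee. ∎

**Remark 2 (Precision).** Exact evaluation is not needed. Suppose each interval $[\ell_n(z),u_n(z)]$ is replaced by an enclosing rational interval whose endpoints are accurate within a factor $e^\delta$. This only lowers $v_n$. Rounding up by one more grid step and using (12) below restores (5), with $e^{-(2\kappa+1)\delta}$ in place of $e^{-\kappa\delta}$. Likewise, computing the conditional expectations to polynomially many bits causes an arbitrarily small relative loss.

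## 4. A Matching Hardness Bound

**Theorem 2 (Hardness).** *Fix rational $\kappa>1$ and $\eta\in(0,1)$, and fix $\varepsilon>0$. Let $\Delta$ be a sufficiently large constant, and put*
$$\alpha=(1+\varepsilon)\,C_\kappa\,(\eta/\ln\Delta)^{\kappa-1}.$$
*For each of (RC) and (RP), given an MNL instance as in Section 2 and a number $F>0$, it is NP-hard to distinguish $\mathrm{OPT}_\eta\ge F$ from $\mathrm{OPT}<\alpha F$. Unless P = NP, no polynomial-time algorithm always returns $z$ with $f(z)\ge\alpha\,\mathrm{OPT}_\eta$.*

The instances include the limit $|p|\le1-\eta$, so $\mathrm{OPT}_\eta=\mathrm{OPT}$ in (RC). Since $\Delta$ can be arbitrarily large, neither problem has a constant-factor approximation for any fixed $\kappa>1$, unless P = NP.

We first prove a gap for maximizing a sum of $\kappa$-th powers under packing constraints. We then express that problem through prices.

### 4.1. A Gap for Packing Problems

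The next lemma says that a fractional solution whose value exceeds the threshold overloads a random test with probability at least $e^{-L}$. Its proof is in Appendix A.3.

**Lemma 4 (Tail lower bound).** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$, and let $L$ be sufficiently large. Let $(X_\sigma)$ be a finite family of independent, finitely valued random variables in $[0,1]$. If*
$$\mathbb P(X_\sigma>0)\le L^{-\kappa}\ \text{ for all }\sigma,\qquad\sum_\sigma\mathbb EX_\sigma^\kappa\ge(1+2\varepsilon)C_\kappa L^{1-\kappa},$$
*then $\mathbb P(\sum_\sigma X_\sigma>1)\ge e^{-L}$.*

A *Label Cover* instance is a bipartite graph on vertex sets $I$ and $J$, with alphabets $\Sigma_1$ and $\Sigma_2$ and a map $\pi_{ij}:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies edge $ij$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$. We use the PCP theorem (Arora et al. 1998) with parallel repetition (Raz 1998), in the regular form of Feige (1998):

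> There is a constant $c_0$ such that, for every $\zeta\in(0,1/2)$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta$ of the edges. This holds for biregular instances whose degrees and alphabet sizes are at most $\zeta^{-c_0}$.

**Proposition 2 (Packing gap).** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. There is a constant $c_1$ such that the following holds for every sufficiently large integer $L$. Put $\Gamma=(1+3\varepsilon)C_\kappa L^{1-\kappa}$. Given an integer $N_0\ge L$ and a family $\mathcal S$ of subsets of $[N]$, with each element in at most $L^{c_1}e^L$ sets, it is NP-hard to distinguish these cases:*

- *Yes: some set of $N_0$ elements meets each $S\in\mathcal S$ at most once.*
- *No: every $h\ge0$ with $\sum_{n\in S}h_n\le1$ for all $S\in\mathcal S$ satisfies $\sum_nh_n^\kappa\le\Gamma N_0$.*

*Proof.* Take $\zeta=L^{-2\kappa-2}$. Let $K=L^{O(1)}$, $K\ge2$, be an integer bounding the degrees and alphabet sizes, and let $k$ be the degree of the vertices in $J$. By taking disjoint copies, assume $N_0:=|I|\ge L$.

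*Tests.* For a real matrix $H$ indexed by $[k]\times\Sigma_2$, let $E(H)$ be the set of maps $\phi:\Sigma_2\to[k]$ with
$$\sum_\sigma H_{\phi(\sigma),\sigma}>1.$$
Multiplying $H$ by a number slightly below 1 preserves $E(H)$ and makes all these sums differ from 1. So the number of distinct sets $E(H)$ is at most the number of cells cut out by $K^K$ hyperplanes in dimension $K^2$. This is at most $(K^K+1)^{K^2}\le e^{K^4}$.

Draw $\lceil2K^4e^L\rceil$ uniformly random maps. By a union bound, with positive probability they meet every set $E(H)$ of density at least $e^{-L}$. Fix such a family $\Phi$. It has constant size and can be built into the reduction.

*Construction.* The ground set is $I\times\Sigma_1$. For each $i\in I$, include the set $\{i\}\times\Sigma_1$. For each $j\in J$, with neighbors $i_1,\dots,i_k$, and each $\phi\in\Phi$, include
$$S_{j,\phi}=\{(i_m,s):m\in[k],\ \phi(\pi_{i_mj}(s))=m\}.$$
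Each element lies in at most $1+K|\Phi|\le L^{c_1}e^L$ sets.

*Yes case.* Select the $N_0$ pairs $(i,\text{label of }i)$ of a satisfying labeling. They meet each set $\{i\}\times\Sigma_1$ once. If $j$ has label $\sigma$, they meet $S_{j,\phi}$ only at the neighbor with index $\phi(\sigma)$.

*No case.* Let $h$ be feasible. Call $(i,s)$ *heavy* if $h_{is}\ge L^{-2}$. Each $i$ has at most $L^2$ heavy labels. The other pairs contribute at most $L^{2-2\kappa}N_0$ to $\sum h_{is}^\kappa$.

For $j\in J$, let $H^j_{m,\sigma}$ be the sum of $h_{i_ms}$ over heavy pairs with $\pi_{i_mj}(s)=\sigma$. Each row of $H^j$ sums to at most 1. Put
$$W_j=\frac1k\sum_{m,\sigma}(H^j_{m,\sigma})^\kappa\le1.$$
By biregularity and superadditivity of $s\mapsto s^\kappa$, the heavy pairs contribute at most $N_0$ times the average of $W_j$.

Call $j$ *popular* if some column of $H^j$ has more than $L^{-\kappa}k$ positive entries. Label each popular $j$ by such a column. Give each $i$ a uniformly random heavy label, if it has one. In expectation, this satisfies at least a fraction $L^{-\kappa-2}$ of the edges at each popular vertex. Hence at most a fraction $\zeta L^{\kappa+2}=L^{-\kappa}$ of $J$ is popular.

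Suppose $j$ is not popular. For uniformly random $\phi$, the variables $X_\sigma=H^j_{\phi(\sigma),\sigma}$ are independent. Each is positive with probability at most $L^{-\kappa}$, and $\sum_\sigma\mathbb EX_\sigma^\kappa=W_j$. If $W_j\ge(1+2\varepsilon)C_\kappa L^{1-\kappa}$, Lemma 4 shows that $E(H^j)$ contains some $\phi\in\Phi$. Then $h$ has sum greater than 1 on $S_{j,\phi}$, a contradiction.

Combining these bounds, for large $L$,
$$\frac1{N_0}\sum_{i,s}h_{is}^\kappa\le(1+2\varepsilon)C_\kappa L^{1-\kappa}+L^{-\kappa}+L^{2-2\kappa}\le\Gamma.\qquad∎$$

### 4.2. From Packing to Pricing

*Proof of Theorem 2.* Apply Proposition 2 with a sufficiently small $\varepsilon_1$ in place of $\varepsilon$. Let $L$ be the largest integer with $1+L^{c_1}e^L\le\Delta$, so that $L=(1-o(1))\ln\Delta$. All $o(1)$ terms below refer to $L\to\infty$ and are uniform over instances. Put
$$M=\lceil L^\kappa\rceil,\qquad\omega=\frac{1-\eta}{\eta N_0},\qquad F=(1-\eta)M.$$

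*Instance.* Each $n\in[N]$ is a product with zero cost that forms its own partition. Let $G(Y)=\omega\sum_nY_n$ and
$$\mathcal A^n=\{(a,b):a=bM,\ 1\le b\le\kappa\}.$$
The attraction is $\omega e^{b(M-z_n)}$. Thus demand is known at the reference price $M$, and only its slope is uncertain. The limits are
$$|p|\le1-\eta,\qquad\frac1{\eta\omega}\sum_{n\in S}p_n\le1\quad(S\in\mathcal S). \tag{8}$$
Each product appears in at most $\Delta$ of them.

For (RP), set every $\lambda_t=L(M+N\omega)$. Since $se^{-s}\le1$, revenue never exceeds $M+N\omega$. So in either problem, a scenario with nonnegative objective violates each limit by at most $1/L$.

*Yes case.* Price the $N_0$ selected products at $M$ and withdraw the others. In every scenario, $1+|g|=1/\eta$ and each selected product has purchase probability $\eta\omega$. All limits hold, and $\mathrm{OPT}_\eta\ge F$.

*No case.* Fix $z$. Consider the scenarios $g=\ell$ and $g=u$. For each $S\in\mathcal S$, consider also the scenario equal to $u$ on $S$ and to $\ell$ elsewhere. Let $\tilde f(z)\ge f(z)$ be the least objective among these scenarios. To bound it from above, we may assume $\tilde f(z)\ge0$.

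The scenario $u$ gives $1+|u|\le1/(\eta-1/L)\le2/\eta$. Put $D=1+|\ell|$ and $h_n=u_n/\omega$. The scenario for $S$ gives
$$\frac1\eta\sum_{n\in S}h_n\le\Big(1+\frac1L\Big)\Big(D+\omega\sum_{n\in S}h_n\Big).$$
Since $\eta\omega\le1/L$, it follows that $\sum_{n\in S}h_n\le(1+o(1))\eta D$.

We also have $\ell_n\le\omega h_n^\kappa$. This is an equality when $z_n\ge M$, and otherwise it follows from $h_n>1$ and $\ell_n\le u_n$. Rescaling $h$ and applying Proposition 2 yields
$$D-1=|\ell|\le(1+o(1))\,\frac{1-\eta}{\eta}\,(\eta D)^\kappa\,\Gamma. \tag{9}$$
As $\eta D\le2$ and $\Gamma\to0$, we get $D=1+o(1)$. Substituting this back into (9),
$$|\ell|\le(1+o(1))(1-\eta)\eta^{\kappa-1}\Gamma. \tag{10}$$

For $s=z_n-M>0$, we have $s\ell_n=se^{-(\kappa-1)s}u_n\le u_n/(\kappa-1)$. The scenario $\ell$ therefore gives
$$\tilde f(z)\le M|\ell|+\frac2{\eta(\kappa-1)}\le(1+o(1))\,\eta^{\kappa-1}\Gamma F, \tag{11}$$
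where we used (10) and $M\Gamma\to\infty$.

For small $\varepsilon_1$ and large $\Delta$, the right side of (11) is below $\alpha F$ by a fixed factor. This proves the gap. Finally, $\tilde f$ can be evaluated to the required accuracy in polynomial time. Applying it to the output of an algorithm with guarantee $\alpha$ would distinguish the two cases. ∎

The hardness does not rely on sensitivities varying independently across products.

**Corollary 1 (One uncertain number).** *Fix rational $\kappa>1$ and $\varepsilon>0$. Consider the MNL model with known intercepts and one sensitivity $b\in[1,\kappa]$ shared by all products. For every sufficiently large constant $\Delta$, it is NP-hard to approximate the robust optimum within $(1+\varepsilon)C_\kappa(\ln\Delta)^{1-\kappa}$, with either hard limits or penalties.*

*Proof.* Use the construction above with $\eta=1/2$, so that $\omega=1/N_0$, but fix every intercept at $M$. Put $q=e^{-(\kappa-1)M}=o(1)$. In the Yes case, the same prices satisfy (8) for every $b$, and they guarantee $Mq/(1+q)$.

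In the No case, take prices with nonnegative objective at $b=1$, and put $h_n=e^{M-z_n}$. At $b=1$, the first limit gives $1+\omega|h|\le2+o(1)$. The others then give $\sum_{n\in S}h_n\le1+o(1)$. At $b=\kappa$, revenue is at most
$$q\,\omega\sum_nz_n^+h_n^\kappa\le q\Big(M\omega\sum_nh_n^\kappa+\frac{\omega|h|}{\kappa-1}\Big)\le(1+o(1))\,Mq\,\Gamma.\qquad∎$$

The same arguments settle the underlying packing problem.

**Corollary 2.** *Fix $\kappa>1$. Consider maximizing $\sum_nw_nh_n^\kappa$ subject to $h\ge0$ and $Ah\le\mathbf 1$, where $w,A\ge0$ and each column of $A$ has between 1 and $\Delta$ nonzero entries. Unless P = NP, the best polynomial-time guarantee is $(1\pm o(1))C_\kappa(\ln\Delta)^{1-\kappa}$ as $\Delta\to\infty$.*

*Proof.* Proposition 2 gives the hardness. For the algorithm, put $\bar h_n=1/\max_tA_{tn}$. Maximize $\sum_nw_n\bar h_n^\kappa y_n$ over $y\in[0,1]^N$ subject to $\sum_nA_{tn}\bar h_ny_n\le1$ for all $t$. This linear program is a relaxation, as the choice $y_n=h_n/\bar h_n$ shows. The functions
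$$V_n(\rho)=w_n\Big(\min_{t:A_{tn}>0}\rho_t/A_{tn}\Big)^\kappa$$
are superadditive and homogeneous of degree $\kappa$, so they satisfy Lemma 1(ii). The rounding of Lemma 3 therefore applies. ∎

## 5. Conclusion

Sale limits and parameter uncertainty are each tractable in separable GEV pricing, but their combination is hard once a price sensitivity is uncertain. For hard capacity limits and partition-wise markups, we have determined the approximation threshold as $\Delta\to\infty$, including its leading constant. For penalties, we have determined it up to a factor $\eta$. The algorithm uses linear programming to assign capacity, and then prices each partition on its own.

We have not closed the factor $\eta$ for penalties or found the exact threshold for small $\Delta$. Our algorithm also does not cover uncertainty sets that couple the partitions, or different markups within one partition.

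## Appendix A. Proofs

### A.1. Proof of Lemma 1

We omit the index $n$. The function $\psi$ is convex and positively homogeneous in $(g,\rho)$, hence subadditive. It is nonincreasing in $\rho$. These properties also hold in (RC), where $\psi$ takes the values $0$ and $\infty$.

Suppose $v(z,\rho)>0$. The function $g\mapsto(z-R)g-\psi(g,\rho)$ is concave, vanishes at $0$, and is at least $v(z,\rho)$ on $[\ell(z),u(z)]$. Therefore
$$(z-R)g-\psi(g,\rho)\ge v(z,\rho)\min\{1,g/\ell(z)\}\qquad(0\le g\le u(z)). \tag{12}$$

*(i)* Let $z'=z+\beta^{-1}\ln(1/\theta)$ and $g\in[\ell(z'),u(z')]$. By (2), $g/\theta\in[\theta^{\kappa-1}\ell(z),u(z)]$. Then (12) gives
$$(z'-R)g-\psi(g,\theta\rho)\ge\theta\big[(z-R)g/\theta-\psi(g/\theta,\rho)\big]\ge\theta^\kappa v(z,\rho).$$

*(ii)* Let $\bar\rho=B^{-1}\sum_k\rho^k$. Ignore the indices with $V(\rho^k)=0$; if none remain, there is nothing to prove. For each remaining $k$, take any $z_k$ with $v_k:=v(z_k,\rho^k)>0$. Write $\ell_k=\ell(z_k)$ and $u_k=u(z_k)$.

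Let $z'$ be the least real $z$ satisfying
$$Bu(z)\le\sum_{k:z_k\le z}u_k.$$
It exists because $u$ is positive, continuous and decreasing to zero, while the right side is nondecreasing, right-continuous, and zero for small $z$. Write $\ell'=\ell(z')$, $u'=u(z')$ and $S=\{k:z_k\le z'\}$.

We first bound $\ell'$ from below. Put $U=\sum_{k:z_k<z'}u_k$. Minimality of $z'$ gives $Bu'\ge U$. For $z_k<z'$, (2) implies
$$\ell'\ge\ell_k(u'/u_k)^\kappa\ge B^{-\kappa}\ell_k(U/u_k)^\kappa\ge B^{-\kappa}\ell_k\,U/u_k.$$
Multiplying by $u_k/U$ and summing gives $\sum_{k:z_k<z'}\ell_k\le B^\kappa\ell'$. Every other index has $\ell_k\le\ell'$. Thus, with $\tau=1/(B^\kappa+B)$,
$$\tau\sum_k\ell_k\le\ell'\le u'\le\frac1B\sum_{k\in S}u_k. \tag{13}$$

Now suppose $g=\sum_kg_k$ with $0\le g_k\le u_k/B$. Subadditivity, together with (12) applied at $Bg_k$, gives
$$(z'-R)g-\psi(g,\bar\rho)\ge\sum_k\Big[v_k\min\Big\{\frac1B,\frac{g_k}{\ell_k}\Big\}+(z'-z_k)g_k\Big]. \tag{14}$$
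We use (14) twice.

First, by (13), any $g\in[0,u']$ can be split among the indices in $S$ alone. So the left side of (14) is nonnegative on $[0,u']$. For $k\notin S$ we have $u_k\le u'$, and hence
$$V(\bar\rho)\ge v(z_k,\bar\rho)\ge(z_k-z')\ell_k. \tag{15}$$

Second, by (13), any $g\in[\ell',u']$ can be split with $g_k=\tau\ell_k$ for $k\notin S$ and $g_k\in[\tau\ell_k,u_k/B]$ for $k\in S$. Then (14) and (15) give
$$V(\bar\rho)\ge v(z',\bar\rho)\ge\tau\sum_kv_k-\tau\sum_{k\notin S}(z_k-z')\ell_k\ge\tau\sum_kv_k-\tau BV(\bar\rho).$$
Rearranging, $V(\bar\rho)\ge\sum_kv_k/(B^\kappa+2B)$. Take the supremum over the $z_k$. ∎

### A.2. Proof of Lemma 2

Multiplying (3) by $1+|g|$ shows that $f(z)\ge F$ holds exactly when, for every $g$ in the box,
$$z\cdot g-\sum_t\lambda_t\big(d^t\cdot g-r_t(1+|g|)\big)^+\ge F(1+|g|). \tag{16}$$

*(i)* We have
$$d^t\cdot g-r_t(1+|g|)\le\hat d^t\cdot g-r_t\le\sum_n(\hat d^t_ng_n-\rho_{nt}).$$
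So the penalty in (16) is at most $\sum_n\psi_n(g_n,\rho_n)$. The left side of (16) is therefore at least $R|g|+\sum_nv_n(z_n,\rho_n)\ge R(1+|g|)$.

*(ii), problem (RC).* Put $F=f(z)$ and $D=1+|\ell|\le1/\eta$. For a given $t$, take $g_n=u_n$ when $d^t_n>r_t$ and $g_n=\ell_n$ otherwise. The limit holds in this scenario, so
$$\hat d^t\cdot u\le r_t+\sum_n(r_t-d^t_n)^+\ell_n\le r_tD.$$
Set $\hat\rho_{nt}=\hat d^t_nu_n$. Then $\sum_n\hat\rho_n\le Dr$, and $\psi_n(\cdot,\hat\rho_n)$ vanishes on $[0,u_n]$. Using (16) at $g=\ell$,
$$\sum_nV_n(\hat\rho_n)\ge\sum_n(z_n-R)^+\ell_n\ge(F-R)D.$$
By Lemma 1(i), the allowances $\hat\rho_n/D$ have total value at least $D^{1-\kappa}(F-R)\ge\eta^{\kappa-1}(F-R)$.

*(ii), problem (RP).* Again put $F=f(z)$. Since $\hat d^t\le d^t$, $1+|g|\le1/\eta$ and $F\ge R$, inequality (16) implies
$$\sum_n(z_n-R)g_n-\sum_t\lambda_t(\hat d^t\cdot g-r_t/\eta)^+\ge F \tag{17}$$
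throughout the box.

Let $\varphi_n(g,\rho)=(z_n-R)g-\psi_n(g,\rho)$. For $\mu\in[0,1]^N$ and allowances with $\sum_n\hat\rho_n\le r/\eta$, define
$$\Lambda(\hat\rho,\mu)=\sum_n\big[\mu_n\varphi_n(u_n,\hat\rho_n)+(1-\mu_n)\varphi_n(\ell_n,\hat\rho_n)\big].$$
This function is continuous, concave in $\hat\rho$ and affine in $\mu$, and both domains are compact and convex. Moreover, $\min_\mu\Lambda(\hat\rho,\mu)=\sum_nv_n(z_n,\hat\rho_n)$.

Fix $\mu$. Draw one uniform variable $U\in[0,1]$, and set $g_n=u_n$ if $U\le\mu_n$ and $g_n=\ell_n$ otherwise. For each $t$, the possible vectors $(\hat d^t_ng_n)_n$, together with $0$, form a chain in the componentwise order. Join them by an increasing polygonal path. Let $(\hat\rho_{nt})_n$ be the point of this path with coordinate sum $r_t/\eta$, or its endpoint if that sum is never reached.

Every vector in the chain lies either above or below this point. Hence, for every realization,
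$$\sum_n(\hat d^t_ng_n-\hat\rho_{nt})^+=(\hat d^t\cdot g-r_t/\eta)^+.$$
Taking expectations in (17) gives $\Lambda(\hat\rho,\mu)\ge F$.

Since $\mu$ was arbitrary, the minimax theorem provides a single $\hat\rho$ with $\sum_nv_n(z_n,\hat\rho_n)\ge F$. By Lemma 1(i), the allowances $\eta\hat\rho_n$ have total value at least $\eta^\kappa F$. ∎

### A.3. Proof of Lemma 4

Let $E$ be the event $\sum_\sigma X_\sigma>1$. For $h>0$, put $\nu(h)=\sum_\sigma\mathbb P(X_\sigma=h)$. Write $W_0=C_\kappa L^{1-\kappa}$.

*Change of measure.* Take a function $w\ge1$ on the support of $\nu$, and suppose $\tau:=L^{-\kappa}\max w<1$. Define a product law $\mathbb Q$ by
$$\mathbb Q(X_\sigma=h)=w(h)\,\mathbb P(X_\sigma=h)\qquad(h>0),$$
with the remaining mass at zero. Let $p\le q\le\tau$ be the probabilities that a given $X_\sigma$ is positive under $\mathbb P$ and $\mathbb Q$. The inequality $\ln s\le s-1$ gives
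$$(1-q)\ln\frac{1-q}{1-p}\le-(1-\tau)(q-p).$$
Summing over $\sigma$, the relative entropy satisfies
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_h\nu(h)\big[w(h)\ln w(h)-(1-\tau)(w(h)-1)\big]. \tag{18}$$
The data-processing inequality, applied to the indicator of $E$, gives
$$\ln\frac1{\mathbb P(E)}\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2}{\mathbb Q(E)}. \tag{19}$$

Choose a constant $H_0$, depending only on $\kappa$ and $\varepsilon$, such that
$$0\le\ln\frac{4s^{\kappa-1}}{\varepsilon C_\kappa}\le\frac s{16}\qquad(s\ge H_0).$$

*Case 1: the values above $H_0/L$ contribute at least $\varepsilon W_0$ to $\sum_h\nu(h)h^\kappa$.*

Replace all smaller values by zero. Then set each variable to zero independently, with a common probability chosen so that $\sum_h\nu(h)h^\kappa=\varepsilon W_0$. These changes can only decrease $\mathbb P(E)$.

Take $w(h)=4h^{\kappa-1}/(\varepsilon W_0)$. Then $0\le\ln w(h)\le hL/16$ on the support, and $\tau=O(1/L)$. Under $\mathbb Q$, the sum has mean 4 and variance at most 4. Chebyshev's inequality gives $\mathbb Q(E)\ge5/9$. By (18),
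$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac L{16}\sum_h\nu(h)w(h)h=\frac L4.$$
So the right side of (19) is at most $L$ for large $L$.

*Case 2: the values at most $H_0/L$ contribute at least $W:=(1+\varepsilon)W_0$.*

Replace all larger values by zero. The function $(e^s-1)/s^\kappa$ on $s>0$ is minimized at $s=\xi$. Let $A_\kappa$ be its minimum. Then $\kappa A_\kappa=e^\xi\xi^{1-\kappa}$, so
$$e^s-1\ge A_\kappa s^\kappa\quad(s\ge0),\qquad C_\kappa=\frac{(1-1/\kappa)^{\kappa-1}}{\kappa A_\kappa}. \tag{20}$$

Fix $m_0>1$ with $m_0^\kappa<1+\varepsilon$. Let $s\ge0$ be the least number with $\sum_h\nu(h)he^{sh}\ge m_0$, and take $w(h)=e^{sh}$. If $s>0$, equality holds, and $ye^y\ge e^y-1$ together with (20) gives $sm_0\ge A_\kappa Ws^\kappa$. Thus $s=O(L)$ in all cases. It follows that $w=O(1)$ and $\tau=o(1)$.

Under $\mathbb Q$, the sum has mean $m\ge m_0$ and variance at most $mH_0/L$. Chebyshev's inequality gives $\mathbb Q(E)=1-o(1)$. If $s=0$, then $\mathbb Q=\mathbb P$ and we are done. Otherwise, (18) and (20) give
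$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le sm_0-(1-\tau)A_\kappa Ws^\kappa\le\left(\frac{m_0^\kappa C_\kappa}{(1-\tau)W}\right)^{1/(\kappa-1)}=L\left(\frac{m_0^\kappa}{(1-\tau)(1+\varepsilon)}\right)^{1/(\kappa-1)},$$
where the second inequality maximizes over $s\ge0$. The factor multiplying $L$ tends to a constant smaller than 1. Hence the right side of (19) is at most $L$ for large $L$.

One of the two cases always applies, and all constants depend only on $\kappa$ and $\varepsilon$. ∎
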